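# A Short Proof of the Sample Complexity of Deterministic Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Leland and Choi (2026) showed that the sample complexity of learning a deterministic probabilistic circuit with known structure and $S$ parameters is $\Theta((S+\log(1/\delta))/\epsilon^2)$ in Hellinger distance and $\Theta((S+\log(1/\delta))/\epsilon)$ in reverse KL divergence. We give short, self-contained proofs of both directions. For the lower bound, we perturb a circuit chosen by an extremal principle instead of the circuit with uniform weights. Depth, fan-in and small reach probabilities then drop out of the analysis, and a counting argument finishes the proof. For the upper bound, we replace an imported concentration theorem by a count of the sets that a random map permutes. The same construction also gives the tight rate in total variation.

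## 1 Introduction

Probabilistic circuits (PCs) describe distributions by networks of sums and products, and their size governs the cost of inference (Choi, Vergari, and Van den Broeck 2020). Does size also govern the amount of data needed to learn them? Questions of this kind have been studied for Bayesian networks (Dasgupta 1997; Canonne et al. 2016) and for tree-shaped sum-product networks (Aden-Ali and Ashtiani 2020).

Leland and Choi (2026, Theorems 1 and 2) answered the question for deterministic PCs of known structure. Theirs is the only earlier proof we know of. Their lower bound perturbs the uniform weights, renormalizes an auxiliary circuit, and tracks the distortion of each node's reach probability through the depth of the circuit. It then applies Assouad's lemma and a reverse Markov inequality. Their upper bound applies a theorem of Agrawal (2020) at each sum node. That theorem in turn rests on an inductive differentiation identity and a computation with Stirling numbers.

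We reprove both bounds. The lower bound (Theorem 1, Section 3) starts from weights for which a single inequality, $\sum_j s_j(x)^2\le d$, controls the total perturbation met by every assignment $x$. No individual reach probability has to be estimated, and the range of $\epsilon$ no longer depends on the circuit. The upper bound (Theorem 2, Section 4) has the original constants, and we prove the inequality needed at a sum node in one paragraph. From Leland and Choi we keep the hypercube of perturbations, the reduction to a coin, and conditioning in topological order.

Two further parts are not needed for these proofs. Section 5 closes the gap that Leland and Choi left for total variation. The Appendix examines the numerical constants in the $\log(2/\delta)$ terms of their lower bound. It recovers two of them and shows that the third, for Hellinger distance, is false as printed.

## 2 Preliminaries

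### 2.1 Sample Complexity

A learner receives $M$ independent samples from $P$ and outputs a distribution $\hat P$. It *$(\epsilon,\delta)$-learns* a class in a divergence $D$ if $\Pr[D(\hat P\|P)\le\epsilon]\ge1-\delta$ for every $P$ in the class. It may be randomized, and $\hat P$ may lie outside the class. We use
$$D_{\mathsf{TV}}(Q\|P)=\tfrac12\|Q-P\|_1,\qquad D_{\mathsf{KL}}(Q\|P)=\sum_xQ(x)\log\frac{Q(x)}{P(x)},$$
$$D_{\mathsf H}(Q\|P)^2=\tfrac12\big\|\sqrt Q-\sqrt P\big\|_2^2=1-\sum_x\sqrt{Q(x)P(x)},$$
and the textbook inequalities (Tsybakov 2009, Section 2.4)
$$D_{\mathsf H}^2\le D_{\mathsf{TV}}\le\sqrt2\,D_{\mathsf H},\qquad 2D_{\mathsf H}^2\le D_{\mathsf{KL}},\qquad 2D_{\mathsf{TV}}^2\le D_{\mathsf{KL}}.\tag{1}$$

### 2.2 Probabilistic Circuits

**Definition 1 (Deterministic PCs).** A PC is a rooted directed acyclic graph $\mathcal G$ whose leaves are indicators of Boolean literals. A product node multiplies its children, which involve disjoint sets of variables (*decomposability*). A sum node averages its children with weights $\theta_e\ge0$ that add to one. Its children involve the same variables (*smoothness*) and have disjoint supports (*determinism*). We write $\mathcal C_{\mathcal G}$ for the class of distributions obtained by varying the weights, and $S\ge2$ for the number of weights.

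A sum node with one child has no free parameter, so we contract it. To sample from a PC, choose an outgoing edge independently at each sum node, according to the weights. Then descend from the root, following the chosen edge at sum nodes and all edges at product nodes.

By decomposability the visited nodes form a tree. By smoothness its leaves specify a full assignment $x$, and by determinism different trees give different assignments. Write $\mathsf{tree}(x)$ for the tree of $x$, and $\mathcal X$ for the set of assignments that have a tree. Every edge lies in some tree, and
$$P(x)=\prod_{\text{sum edges }e\in\mathsf{tree}(x)}\theta_e\qquad(x\in\mathcal X).\tag{2}$$
For any distribution $\mu$ on $\mathcal X$, let $\mu(n)$ and $\mu(e)$ be the probabilities that the tree contains node $n$ and edge $e$. The following standard fact is used in both bounds.

**Lemma 1 (Matching Flows).** *Given $\mu$, put $\theta_e=\mu(e)/\mu(n)$ on each edge $e$ leaving a sum node $n$, with arbitrary weights if $\mu(n)=0$. The resulting $P\in\mathcal C_{\mathcal G}$ has the same node and edge probabilities as $\mu$.*

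*Proof.* Induct from the root. Under both laws, an edge leaving $n$ has the probability of $n$, multiplied by $\theta_e$ if $n$ is a sum. Under both laws, the probability of a non-root node is the sum of the probabilities of its incoming edges. ∎

When $\mu$ is the empirical distribution, this circuit is the *closed-form maximum-likelihood estimator*.

Finally, replace each sum node with $k$ children by a chain of $k-1$ binary sum nodes. This preserves $\mathcal C_{\mathcal G}$. It also preserves the estimator, because the count ratios telescope along the chain. So from now on the sum nodes are binary and numbered $1,\dots,d$, ancestors first, with
$$S/2\le d\le S.$$
The edges leaving node $j$ are $e_j^+$ and $e_j^-$. Whether a sample visits $j$ depends only on its choices at nodes $1,\dots,j-1$.

## 3 Lower Bounds for Every Structure

How many samples does a learner need when it is told the structure?

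**Theorem 1 (Lower Bound).** *Let $\mathcal G$ be any deterministic structure of size $S$, let $0<\epsilon\le10^{-4}$, and let $0<\delta\le0.15$. To $(\epsilon,\delta)$-learn $\mathcal C_{\mathcal G}$, or any class containing it, a learner needs*
$$M\ge\max\Big(\frac{S}{210\epsilon^2},\frac{\log(1/\delta)}{30\epsilon^2}\Big)\quad\text{in }D_{\mathsf H},$$
$$M\ge\max\Big(\frac{S}{105\epsilon},\frac{\log(1/\delta)}{15\epsilon}\Big)\quad\text{in }D_{\mathsf{KL}},$$
$$M\ge\max\Big(\frac{S}{210\epsilon},\frac{\log(1/\delta)}{15\epsilon^2}\Big)\quad\text{in }D_{\mathsf{TV}}.$$

Leland and Choi assume $\epsilon=O(\sqrt{p_{\min}})$, where $p_{\min}\le1$ is the smallest reach probability, so the range here includes theirs. The coefficients of $S$ are slightly larger than theirs, since $1/210>567/131072$. Their confidence constants are treated in the Appendix.

The plan is to construct $2^d$ circuits, all close to one base circuit, such that any output is accurate for only an exponentially small fraction of them. We choose the base by the variational argument of Kiefer and Wolfowitz (1960) for optimal designs. A similar choice is used for exploration in reinforcement learning (Li et al. 2023).

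**Lemma 2 (Balanced Base Circuit).** *There are $P_0\in\mathcal C_{\mathcal G}$, positive on $\mathcal X$, and functions $s_1,\dots,s_d$ on $\mathcal X$ such that:*

1. *$\mathbb E_{P_0}[s_j^2]=1$ for each $j$;*
2. *$\sum_js_j(x)^2\le d$ for every $x\in\mathcal X$;*
3. *whenever $\max_j|u_j|<1/\sqrt d$, the class $\mathcal C_{\mathcal G}$ contains*
$$P_u(x):=P_0(x)\prod_{j=1}^d\big(1+u_js_j(x)\big).$$

*Proof.* Over all distributions $\mu$ on $\mathcal X$, maximize the continuous function $\prod_jh_j$, where
$$h_j=\frac{\mu(e_j^+)\,\mu(e_j^-)}{\mu(e_j^+)+\mu(e_j^-)}\qquad(0/0:=0).$$
The uniform distribution shows that the maximum is positive. By Lemma 1 it is attained at some $P_0\in\mathcal C_{\mathcal G}$, whose weights must all be positive. Define
$$s_j(x)=\pm\frac{\sqrt{h_j}}{P_0(e_j^\pm)}\quad\text{if }e_j^\pm\in\mathsf{tree}(x),\qquad s_j(x)=0\quad\text{if }j\notin\mathsf{tree}(x).$$
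Property 1 is the identity $1/h_j=1/P_0(e_j^+)+1/P_0(e_j^-)$.

For property 2, mix $P_0$ with the point mass at $x$, giving the latter weight $t$. At $t=0$, the derivative of $\log h_j$ is $1/P_0(e)-1/P_0(j)-1$ if $\mathsf{tree}(x)$ leaves $j$ by the edge $e$, and is $-1$ if the tree misses $j$. In both cases it equals $s_j(x)^2-1$. By maximality, these derivatives sum to at most zero.

For property 3, multiply the weight of $e_j^\pm$ by $1\pm u_j\sqrt{h_j}/P_0(e_j^\pm)$, which is positive by property 2. The two weights change by $\pm u_j\sqrt{h_j}/P_0(j)$, so they still add to one. Now apply (2). ∎

Fix $0<\rho\le0.04$, and put $\tau=\rho/\sqrt d$ and $V=\{-\tau,\tau\}^d$. Write $\mathbb E_u$ for expectation under $P_u$, and $|\cdot|$ for the Euclidean norm.

**Proposition 1 (The Hard Family).** *For $u\in[-\tau,\tau]^d$ and $v,w\in V$,*
$$\mathbb E_0\big[(P_u/P_0)^2\big]\le e^{1.1\rho^2},\tag{3}$$
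$$D_{\mathsf H}(P_v\|P_w)^2\ge\tfrac18|v-w|^2-\tfrac13\rho^3.\tag{4}$$

*Proof.* The numbers $a_j=u_js_j(x)$ satisfy $\sum_ja_j^2\le\rho^2$. In particular $1+2a_j\ge0.92$, so $(1+a_j)^2\le(1+2a_j)e^{1.1a_j^2}$. Multiplying over $j$ gives $P_u^2/P_0\le e^{1.1\rho^2}P_{2u}$, and summing over $x$ proves (3). By Cauchy–Schwarz, it follows that $D_{\mathsf{TV}}(P_u\|P_0)\le\frac12(e^{1.1\rho^2}-1)^{1/2}\le0.6\rho$.

For (4), take $u=(v+w)/2$ and $g=\sum_{j:v_j\ne w_j}\tau^2s_j^2$. Then $0\le g\le\rho^2$ and $\mathbb E_0g=|v-w|^2/4$. Hence $\mathbb E_ug\ge|v-w|^2/4-0.6\rho^3$. Moreover,
$$\sqrt{P_vP_w}=P_u\prod_{j:v_j\ne w_j}\sqrt{1-\tau^2s_j^2}\le P_u\,e^{-g/2}\le P_u\Big(1-\frac g2+\frac{\rho^4}8\Big).$$
Summing over $x$ proves (4). ∎

**Lemma 3 (Clusters Are Small).** *Let $B\subseteq V$, and suppose that $D_{\mathsf H}(P_v\|P_w)^2$ has average at most $\rho^2/8$ over $(v,w)\in B^2$. Then $|B|\le2^de^{-0.22d}$.*

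*Proof.* Let $\tau m$ be the mean of $B$. The average of $|v-w|^2$ is $2\rho^2(1-|m|^2/d)$, so (4) gives $|m|^2/d\ge\frac12-\frac43\rho\ge0.44$. Jensen's inequality and the usual bound on $\cosh$ now give
$$|B|\,e^{|m|^2}\le\sum_{v\in B}e^{\langle m,v\rangle/\tau}\le2^d\prod_j\cosh m_j\le2^de^{|m|^2/2}.\qquad∎$$

It remains to use a two-point test and a change of measure, both standard (Tsybakov 2009, Chapter 2). Like Duchi and Wainwright (2013), we count the hypotheses near an output rather than construct a packing.

*Proof of Theorem 1.* **The confidence term.** Every tree visits node 1. Setting all weights at the other sum nodes to $0$ or $1$ therefore leaves a coin of arbitrary bias, supported on two assignments.

Suppose a learner has total variation accuracy $\eta$, where $\eta^2\le2\cdot10^{-4}$. Let $\Pi_\pm$ be the laws of $M$ tosses with bias $\frac12\pm a$, where $a>\eta$. No output is accurate for both coins. Together with Cauchy–Schwarz, this gives
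$$2\delta\ge\sum\min(\Pi_+,\Pi_-)\ge\tfrac12\Big(\sum\sqrt{\Pi_+\Pi_-}\Big)^2=\tfrac12(1-4a^2)^M.$$
Letting $a\downarrow\eta$ and using $\delta\le0.15$, we obtain
$$M\ge\frac{1-4\eta^2}{4\eta^2}\log\frac1{4\delta}\ge\frac{\log(1/\delta)}{15\eta^2}.\tag{5}$$
A learner with Hellinger accuracy $\epsilon\le0.01$ satisfies (5) with $\eta=\sqrt2\epsilon$. Thus $M\epsilon^2\ge\log(1/\delta)/30\ge0.06$.

**The size term.** For the same Hellinger learner, take $\rho=4\epsilon$ and let
$$B=\{v\in V:D_{\mathsf H}(\hat P\|P_v)\le\epsilon\}.$$
Points in a Euclidean ball of radius $\epsilon$ have variance at most $\epsilon^2$, so their mean squared pairwise distance is at most $2\epsilon^2=\rho^2/8$. Since $D_{\mathsf H}$ is a Euclidean distance, Lemma 3 applies to $B$ whatever the output is.

Write $\Pr_v$ for probability when the samples come from $P_v$. By Cauchy–Schwarz, (3) and independence of the samples,
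$$0.85^2\le\Pr\nolimits_v[v\in B]^2\le e^{1.1\rho^2M}\Pr\nolimits_0[v\in B].$$
The average of $\Pr_0[v\in B]$ over $v\in V$ is at most $e^{-0.22d}$. Averaging and taking logarithms gives
$$0.22\,d\le1.1\rho^2M+0.33.\tag{6}$$
Since $M\epsilon^2\ge0.06$, the right side is at most $(17.6+5.5)M\epsilon^2$. Hence $M\ge d/(105\epsilon^2)\ge S/(210\epsilon^2)$.

This proves the Hellinger bound for all $\epsilon\le0.01$. By (1), accuracy $\epsilon$ in $D_{\mathsf{KL}}$ or $D_{\mathsf{TV}}$ implies Hellinger accuracy $\sqrt{\epsilon/2}$ or $\sqrt\epsilon$, respectively. With (5), this gives the other two bounds. ∎

## 4 Tight Sample Complexity Bounds

We now show that the closed-form estimator attains the Hellinger and KL rates of Theorem 1.

**Theorem 2 (Upper Bound).** *Let $P\in\mathcal C_{\mathcal G}$, $\epsilon>0$ and $\delta\in(0,1]$. The closed-form estimator satisfies $D_{\mathsf{KL}}(\hat P\|P)\le\epsilon$ with probability greater than $1-\delta$ whenever*
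$$M\ge\max\Big(\frac{15S}{e\epsilon},\frac{2\log(1/\delta)}{\epsilon}\Big).$$
*The same holds for $D_{\mathsf H}$ and $D_{\mathsf{TV}}$, with $\epsilon^2$ in place of $\epsilon$ in the sample size.*

The proof bounds an exponential moment one sum node at a time. The inequality for one node, and the first step of its proof, are due to Agrawal (2020). Agrawal, and later Guo and Richardson (2020), evaluate the resulting Abel-type sum by differentiation and induction. We read it off from a random map. The general connection between such sums and random maps is classical (see Pitman 2001).

**Lemma 4 (One Sum Node).** *Let $y_1,\dots,y_m$ be independent draws from a distribution $\theta$ on $\{+,-\}$, with empirical distribution $\hat\theta$. For $0<\lambda<1$,*
$$\mathbb E\prod_{i=1}^m\Big(\frac{\hat\theta(y_i)}{\theta(y_i)}\Big)^\lambda\le\frac1{1-\lambda}.$$

*Proof.* The case $m=0$ is trivial. Otherwise, since $\theta^{1-\lambda}\hat\theta^\lambda\le(1-\lambda)\theta+\lambda\hat\theta$, the expectation is at most
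$$\sum_{y\in\{+,-\}^m}\ \prod_{i=1}^m\Big((1-\lambda)\theta(y_i)+\frac\lambda m\sum_{k=1}^m\mathbb I[y_i=y_k]\Big).$$
Let $f$ be a random partial map on $\{1,\dots,m\}$. Independently for each $i$, the value $f(i)$ is undefined with probability $1-\lambda$ and equals each $k$ with probability $\lambda/m$. Expanding the product turns the sum into
$$\mathbb E_f\sum_y\ \prod_{f(i)\text{ undefined}}\theta(y_i)\prod_{f(i)\text{ defined}}\mathbb I[y_i=y_{f(i)}].$$
The indicators force $y$ to be constant on each component of the graph of $f$. A component either ends in a single point where $f$ is undefined, and contributes the factor $\theta(+)+\theta(-)=1$, or ends in a single cycle, and contributes the factor $2$. So the inner sum is $2^{\#\text{cycles}}$, which is the number of sets that $f$ permutes. A given set of size $\ell$ is permuted with probability $\ell!\,(\lambda/m)^\ell$. The expectation over $f$ is therefore
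$$\sum_{\ell=0}^m\binom m\ell\ell!\Big(\frac\lambda m\Big)^\ell\le\sum_{\ell\ge0}\lambda^\ell=\frac1{1-\lambda}.\qquad∎$$

*Proof of Theorem 2.* Let $N_e$ count the samples whose tree contains $e$. Lemma 1 gives $\hat P(e)=N_e/M$. Taking logarithms in (2) and averaging under $\hat P$, we get
$$\exp\big(\lambda MD_{\mathsf{KL}}(\hat P\|P)\big)=\prod_{j=1}^dW_j,\qquad W_j=\prod_{e\in\{e_j^+,e_j^-\}}\big(\hat\theta_e/\theta_e\big)^{\lambda N_e},$$
where factors with $N_e=0$ equal one.

Condition on the choices of all samples at nodes $1,\dots,j-1$. This fixes $W_1,\dots,W_{j-1}$ and the set of samples that visit $j$. The choices at $j$ remain independent draws from its weights, so $W_j$ has conditional mean at most $1/(1-\lambda)$ by Lemma 4. Hence $\mathbb E\prod_jW_j\le(1-\lambda)^{-d}$, and Markov's inequality gives
$$\Pr[D_{\mathsf{KL}}(\hat P\|P)\ge\epsilon]\le(1-\lambda)^{-S}e^{-\lambda M\epsilon}.\tag{7}$$
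Take $\lambda=4/5$. Since $S\log5<4.5S/e\le0.3M\epsilon$, the right side is less than $e^{-M\epsilon/2}\le\delta$. For $D_{\mathsf H}$ and $D_{\mathsf{TV}}$, apply this at accuracy $\epsilon^2$ and use (1). ∎

For $\epsilon>S/M$, the choice $\lambda=1-S/(M\epsilon)$ in (7) also recovers the tail bound $e^{-M\epsilon}(eM\epsilon/S)^S$ of Leland and Choi (2026, Theorem 3).

## 5 Closing the Total Variation Gap

The bounds so far place the size term for total variation between $S/\epsilon$ and $S/\epsilon^2$. The family of Section 3 shows that the second is correct.

**Theorem 3 (Total Variation).** *There is an absolute constant $c>0$ such that, for $\epsilon\le c$ and $\delta\le0.15$, $(\epsilon,\delta)$-learning any $\mathcal C_{\mathcal G}$ in $D_{\mathsf{TV}}$ requires $M\ge c(S+\log(1/\delta))/\epsilon^2$.*

*Proof.* Put $R_u=P_u/P_0$. Let $v\in V$, $L=\log R_v$ and $t=\pm1/(2\rho)$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le\frac12$, Lemma 2 gives
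$$R_v^t\le R_{tv}\,e^{(t^2+|t|)\rho^2}\le2R_{tv}.$$
Thus $\mathbb E_0e^{|L|/(2\rho)}\le4$. Also $|R_v-1|^4\le L^4e^{4|L|}\le24(4\rho)^4e^{|L|/(2\rho)}$. So for $v,w\in V$, the function $U=|R_v-1|+|R_w-1|$ satisfies $\mathbb E_0U^4\le C\rho^4$ for an absolute constant $C$.

Set $A=\sqrt{8C}$ and $\rho=32A\epsilon$. For small enough $c$ we have $\rho\le0.04$ and $A\rho\le1$. Let $F=\sqrt{R_v}-\sqrt{R_w}$, so that $|F|\le U$. Where $U\le A\rho$, we have $\sqrt{R_v}+\sqrt{R_w}\ge2-U\ge1$, and hence $F^2\le A\rho|R_v-R_w|$. Elsewhere $F^2\le U^4/(A\rho)^2$. Therefore
$$2D_{\mathsf H}(P_v\|P_w)^2=\mathbb E_0F^2\le2A\rho\,D_{\mathsf{TV}}(P_v\|P_w)+\rho^2/8.$$
If $P_v$ and $P_w$ are both within total variation $\epsilon$ of the output, this gives $D_{\mathsf H}(P_v\|P_w)^2\le\rho^2/8$. Lemma 3 then applies to the set of all such $v$, and (6) follows as before. Combining (6) with (5) proves the theorem. ∎

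## 6 Conclusion

For every deterministic structure, and for $\epsilon$ and $\delta$ below absolute constants, the sample complexity is $\Theta((S+\log(1/\delta))/\epsilon^2)$ in Hellinger and total variation distance and $\Theta((S+\log(1/\delta))/\epsilon)$ in reverse KL divergence. Both directions use the fact that a circuit can reproduce the edge probabilities of any distribution on its trees. Applied to the data, this gives the estimator. Applied to an extremal distribution, it gives the hard instance. The arguments need each sample to reveal its tree, so they do not settle the rate for non-deterministic circuits.

## Appendix: Numerical Constants for a Single Coin

Leland and Choi quote a bound for one coin, citing Dasgupta (1997). From it they state the confidence terms $\log(2/\delta)/(5\epsilon^2)$ for $D_{\mathsf{TV}}$ and $D_{\mathsf H}$, and $2\log(2/\delta)/(5\epsilon)$ for $D_{\mathsf{KL}}$. Every $\mathcal C_{\mathcal G}$ contains a coin of arbitrary bias, so any such bound transfers unchanged.

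We prove the total variation constant for $\epsilon$ below an absolute constant. By (1), this gives their KL constant, and gives $\log(2/\delta)/(10\epsilon^2)$ for Hellinger distance. We then show that this $10$ cannot be replaced by $5$.

### A.1 The Total Variation Constant

For $\delta\le10^{-6}$, the first inequality in (5) suffices. So if the claim failed, there would be a sequence of successful learners with $\epsilon\to0$ and $\delta\to\delta_*\in[10^{-6},0.15]$ that use fewer samples than claimed. By adding unused samples, we may assume $M\epsilon^2\to\log(2/\delta_*)/5=:z^2/4$, with $z>0$.

Fix $a>1$ and an integer $K$. For $1\le i\le K$, let $\Pi_i$ be the law of $M$ tosses with bias $\frac12+2a\epsilon i$. No output is accurate for two of these coins, so
$$K(1-\delta)\le\sum_y\max_i\Pi_i(y)\le1+\sum_{i<K}D_{\mathsf{TV}}(\Pi_i\|\Pi_{i+1}).$$
Each distance is attained by thresholding the number of heads. By the central limit theorem it tends to $1-2\bar\Phi(az)$, where $\bar\Phi$ is the standard normal tail. Letting $K\to\infty$ and $a\downarrow1$ gives $\bar\Phi(z)\le\delta_*/2=e^{-5z^2/4}$.

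This is impossible. For $\delta_*=0.15$ we have $z=1.439518\ldots$, which is less than $\bar\Phi^{-1}(0.075)=1.439531\ldots$. Smaller $\delta_*$ gives larger $z$, and $e^{5z^2/4}\bar\Phi(z)$ increases for $z\ge1$ by the Mills ratio bound $-\bar\Phi'(z)/\bar\Phi(z)\le z+1/z$. ∎

### A.2 A Counterexample to the Hellinger Constant

Take one coin with bias $p$, and let $\delta=0.15$ and $M=\lceil0.51/\epsilon^2\rceil$. For small $\epsilon$ this is below $\log(2/\delta)/(5\epsilon^2)\approx0.518/\epsilon^2$. Given $N$ heads, output $N/M$ clipped to $[1/M,1-1/M]$. We show that for small $\epsilon$ this fails with probability below $0.15$, uniformly in $p$. By symmetry and compactness, it suffices to consider sequences with $\epsilon\to0$, $p\le\frac12$ and $Mp\to\nu\in[0,\infty]$.

If $\nu=\infty$, then $8MD_{\mathsf H}^2$ tends in law to $\chi_1^2$. The failure probability tends to $\Pr[\chi_1^2>4.08]<0.05$.

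If $\nu<\infty$, then $N$ becomes Poisson with mean $\nu$, and the limiting failure probability is at most
$$\Pr\big[\,|\sqrt{\max(N,1)}-\sqrt\nu|>1\big]\le\Pr[N\ge k]+\Pr[N\le\ell].$$
Here $k\ge2$ is the least integer above $(\sqrt\nu+1)^2$. The second term is present only if $\nu>4$, and then $\ell\ge1$ is the greatest integer below $(\sqrt\nu-1)^2$. By monotonicity we may bound the two tails at the means $(\sqrt k-1)^2$ and $(\sqrt\ell+1)^2$, respectively.

At mean $(\sqrt n\pm1)^2$, Stirling's inequality gives $\Pr[N=n]\le e^{-h}/\sqrt{2\pi n}$, where
$$h=1+2\int_0^1\frac{y\,dy}{1\pm y/\sqrt n}.$$
This is at least $2$ for the minus sign and at least $3-\log4$ for the plus sign. By comparison with geometric series, the two tails exceed their largest terms by factors of at most $(k+1)/(2\sqrt k)\le\frac34\sqrt k$ and $(\sqrt\ell+1)^2/(2\sqrt\ell+1)\le\frac43\sqrt\ell$. Their sum is therefore at most
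$$\frac{\frac34e^{-2}+\frac{16}3e^{-3}}{\sqrt{2\pi}}<0.147<0.15.\qquad∎$$
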